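# Sharp Oracle Inequalities for Adapting to Curvature in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of adapting to an arbitrary sequence of curvatures in online convex optimization. Bartlett, Hazan and Rakhlin showed that the regret can be kept within a factor 6 of the bound obtained by tuning the regularization in hindsight. First, we reduce this factor to 2, using the same feedback. We then give an algorithm whose factor is $\gamma=1.3069\ldots$, Davis' constant, up to an additive term logarithmic in the tuned bound. Both factors are optimal, since they match known lower bounds for linear losses on an interval. Finally, we extend both results to non-Euclidean norms.

## 1 Introduction

In online convex optimization, a player repeatedly selects a point $x_t$ in a compact convex set $K\subset\mathbb R^n$ and is then shown a convex loss $f_t$. Performance after $T$ rounds is measured by the regret

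$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u).$$

Gradient descent has regret $O(\sqrt T)$ on convex losses [1] and, with different step sizes, $O(\log T)$ on strongly convex losses [2]. A player who knew all curvatures and gradient sizes in advance could tune the steps to them. We call the resulting guarantee the *oracle bound*. It is the exact minimax value of the linear and quadratic games of Abernethy et al. [3]. Meunier and Hendrickx [4] proved a corresponding statement for projected span methods with constant curvature.

Bartlett, Hazan and Rakhlin [5] showed that a player who learns each curvature only after playing can stay within a factor 6 of the oracle bound. They left the best factor open. Their results have been adapted to proximal regularizers [6], bandit feedback [7] and non-convex losses [8], without determining it.

Sharp factors are known in the absence of curvature. Grand-Clément, Kwon and Orabona [9] showed that the best factor for linear losses of arbitrary sizes is 2; the corresponding martingale inequality is due to Osękowski [10]. For bounded linear losses on an interval and an unknown horizon, Harvey, Liaw, Perkins and Randhawa [11] showed that the best factor is the constant $\gamma$ of Davis [12]. An adversary who also controls the curvature can lower the oracle bound at any moment, so one might expect larger factors in general. We prove that both factors remain the same.

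Our technique is to replace the quadratic regularizer by a more general function of $\|u\|$. A fixed shape, related to the conic lifting of [9], gives the factor 2. For the factor $\gamma$, we let the shape evolve with the observed curvature, and read it off from the oracle bound viewed as a function of the radius of the domain. With no curvature, this shape is the convex conjugate of the potential of [11], up to affine changes. Related potentials are used for unconstrained linear losses in [13].

We now fix notation. Suppose $\|x\|\le D$ on $K$. After round $t$ the player receives a subgradient $\nabla_t$ of $f_t$ at $x_t$ and numbers $G_t\ge\|\nabla_t\|$ and $H_t\ge0$ such that, for all $u\in K$,

$$f_t(u)-f_t(x_t)\ \ge\ \ell_t(u):=\nabla_t^\top(u-x_t)+\frac{H_t}{2}\|u-x_t\|^2. \tag{1}$$

Neither $T$ nor a bound on future gradients is known. Write $H_{1:t}=\sum_{s\le t}H_s$, and similarly for other sequences. Theorem 1.1 of [5] states that

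$$\mathcal R_T\le3\inf_{\lambda_1,\dots,\lambda_T\ge0}\left(D^2\lambda_{1:T}+\sum_{t=1}^T\frac{(G_t+\lambda_tD)^2}{H_{1:t}+\lambda_{1:t}}\right). \tag{2}$$

For $y>0$ define

$$V_t(y)=\frac12\inf_{\lambda>0}\left(y^2D^2\lambda+\sum_{s=1}^t\frac{G_s^2}{H_{1:s}+\lambda}\right),\qquad \Lambda_T=2V_T(1).$$

The oracle bound is $\Lambda_T/2$. Taking $\lambda=\lambda_{1:T}$ shows that $\Lambda_T$ is at most the infimum in (2).

Let $\gamma$ be the positive solution of $\gamma\int_0^\gamma e^{s^2/2}ds=e^{\gamma^2/2}$. Let $\varphi$ solve

$$\varphi''=1/\varphi,\qquad \varphi'(0)=0,\qquad \varphi(0)=\varphi_0:=\gamma e^{-\gamma^2/2}.$$

Put $\theta(b)=\exp(-20(b-4/5)_+)$. For a locally Lipschitz function $P$ on $(0,\infty)$, and for $W$ with locally Lipschitz derivative, define the linear operators

$$\mathcal TP(y)=\theta(y)P(y)-\int_0^y\big(P(b)+P'(b)(y-b)\big)\theta'(b)\,db,$$

$$\mathcal LW(r)=W(\varphi_0)+\int_0^r(r-v)\,\frac{\mathcal T[W'](\varphi(v))}{\varphi(v)}\,dv,\qquad 0\le r\le1.$$

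---
**Algorithm 1** Adaptive Radial Regularization, versions A and B

1: Choose any $x_1\in K$ and set $\rho_0=0$.
2: **for** $t=1,2,\dots$ **do**
3: &emsp; Play $x_t$ and receive $\nabla_t,G_t,H_t$.
4: &emsp; (A) Set $\rho_t=\sqrt{(\rho_{t-1}+2D^2H_{1:t})^2+4D^2G_t^2}-2D^2H_{1:t}$ and $F_t(r)=\rho_t\sqrt{(1+r^2)/2}$.
&emsp;&emsp; (B) Set $F_t=\mathcal LV_t$.
5: &emsp; Choose $x_{t+1}\in\arg\min_{u\in K}\big(F_t(\|u\|/D)+\sum_{s\le t}\ell_s(u)\big)$.
6: **end for**

---

**Theorem 1.1.** *For every sequence of losses satisfying (1) and every $T$:*

*(a) Version A satisfies*

$$\mathcal R_T\le\Lambda_T=\inf_{\lambda>0}\left(D^2\lambda+\sum_{t=1}^T\frac{G_t^2}{H_{1:t}+\lambda}\right).$$

*(b) For any positive $G\ge\max_{t\le T}G_t$, version B satisfies*

$$\mathcal R_T\le\frac\gamma2\,\Lambda_T+48\,DG\ln\left(1+\frac{\Lambda_T}{DG}\right).$$

Thus the constant 3 in (2) becomes 1, and becomes $\gamma/2+o(1)=0.653\ldots+o(1)$ as $\Lambda_T/(DG)\to\infty$, uniformly over curvature sequences. Neither constant can be lowered (Proposition 3.1). The lower bounds are those of [9, 11]. Our contribution is to match them under arbitrary curvature. Section 4 shows that the same constants hold for other norms.

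## 2 Preliminary results

Substituting $x/D$ for $x$ replaces $G_t,H_t$ by $DG_t,D^2H_t$ and leaves $V_t$, $\rho_t$ and the regret unchanged. In all proofs we therefore take $D=1$.

For a pair $u,x\in K$, write $r=\|u\|$, $\bar r=\|x\|$, $\iota=x^\top u$ and $\Delta=\|u-x\|$. Then

$$|\iota|\le r\bar r,\qquad \Delta^2=r^2+\bar r^2-2\iota,\qquad |\nabla_t^\top(u-x)|\le G_t\Delta. \tag{3}$$

In particular $|r-\bar r|\le\Delta\le r+\bar r$. If $F\in C^1[0,1]$ and $F'(0)=0$, the Bregman divergence of $F(\|\cdot\|)$ is

$$\begin{aligned}B_F(u,x)&=F(r)-F(\bar r)-\frac{F'(\bar r)}{\bar r}(\iota-\bar r^2)\\&=\big[F(r)-F(\bar r)-F'(\bar r)(r-\bar r)\big]+\frac{F'(\bar r)}{2\bar r}\big(\Delta^2-(r-\bar r)^2\big).\end{aligned} \tag{4}$$

The terms divided by $\bar r$ are read as zero when $\bar r=0$. The next lemma is a form of the standard analysis of regularized leaders (see [14]).

**Lemma 2.1.** *Let $F_0=0$, and let $F_t\in C^1[0,1]$ with $F_t'(0)=0$. Suppose that for every $t$ and all $u,x\in K$,*

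$$G_t\Delta\le\tfrac12H_{1:t}\Delta^2+B_{F_{t-1}}(u,x)+F_t(r)-F_{t-1}(r)+\varepsilon_t. \tag{5}$$

*Then the update in line 5 gives $\mathcal R_T\le\max_{[0,1]}F_T+\sum_{t\le T}\varepsilon_t$.*

*Proof.* Let $\Phi_t=F_t(\|\cdot\|)+\sum_{s\le t}\ell_s$, and take $x=x_t$. This point minimizes $\Phi_{t-1}$ over $K$, so first-order optimality gives

$$\Phi_{t-1}(u)\ge\min_K\Phi_{t-1}+B_{F_{t-1}}(u,x_t)+\tfrac12H_{1:t-1}\Delta^2.$$

Add $\ell_t(u)\ge-G_t\Delta+\frac12H_t\Delta^2$ and $F_t(r)-F_{t-1}(r)$. By (5), $\min_K\Phi_t\ge\min_K\Phi_{t-1}-\varepsilon_t$. Hence $\Phi_T\ge-\sum_t\varepsilon_t$ on $K$. By (1), the regret against $u$ is at most $-\sum_t\ell_t(u)=F_T(\|u\|)-\Phi_T(u)$. $\square$

Version A satisfies (5) with no error term.

*Proof (of Theorem 1.1(a)).* Let $N(r)=\sqrt{(1+r^2)/2}$. Since $\Delta\le1+r$, we have $N(r)^2-\Delta^2/4\ge(1-r)^2/4$. Put $m=\sqrt{N(r)^2-\Delta^2/4}$. As $N(r)\ge(1+r)/2$, we get $N(r)+m\ge1$, and so

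$$N(r)-m=\frac{\Delta^2}{4(N(r)+m)}\le\frac{\Delta^2}4.$$

By (3), $(1+r^2)(1+\bar r^2)-(1+\iota)^2=\Delta^2+r^2\bar r^2-\iota^2\ge\Delta^2$. Dividing by $4N(\bar r)^2\le4$ shows that $(1+\iota)/(2N(\bar r))\le m$. Thus (4) gives

$$B_N(u,x)=N(r)-\frac{1+\iota}{2N(\bar r)}\ge N(r)-m.$$

Write $H=H_{1:t}$. The vector $(2G_t,\rho_{t-1}+2H)$ has length $\rho_t+2H$, and $(\Delta/2,m)$ has length $N(r)$. By Cauchy–Schwarz and the last two displays,

$$\begin{aligned}G_t\Delta&\le(\rho_t-\rho_{t-1})N(r)+(\rho_{t-1}+2H)(N(r)-m)\\&\le F_t(r)-F_{t-1}(r)+B_{F_{t-1}}(u,x)+\tfrac12H\Delta^2.\end{aligned}$$

Lemma 2.1 yields $\mathcal R_T\le\rho_T$.

The recursion for $\rho_t$ says that $G_t^2=\int_{\rho_{t-1}}^{\rho_t}(H_{1:t}+\rho/2)\,d\rho$. For every $\lambda>0$, therefore,

$$\rho_T-\sum_{t=1}^T\frac{G_t^2}{H_{1:t}+\lambda}=\sum_{t=1}^T\int_{\rho_{t-1}}^{\rho_t}\frac{\lambda-\rho/2}{H_{1:t}+\lambda}\,d\rho\le\int_0^{2\lambda}\frac{\lambda-\rho/2}{\lambda}\,d\rho=\lambda.$$

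Hence $\rho_T\le\Lambda_T$. $\square$

This guarantee allows a single gradient to outweigh all its predecessors. In the next section we obtain a smaller constant when no single round dominates.

## 3 Adaptive Radial Regularization

We first motivate version B. For small $G_t$, condition (5) asks $F_t(r)$ to increase by about $G_t^2/(2(F_t''(r)+H_{1:t}))$. The quantity $V_t(y)$ increases by about $G_t^2/(2(\sigma+H_{1:t}))$, where $\sigma=V_t'(y)/y$ is the best $\lambda$ for radius $y$. This suggests giving $F_t$, at distance $r$ from the origin, the curvature that the oracle would use for radius $\varphi(r)$. That choice narrowly misses the constant $\gamma$. The operator $\mathcal T$ repairs it by lowering the curvature near the boundary.

The proof starts with the shape of the oracle bound. Let $\mathcal C$ be the class of nonnegative, convex, nondecreasing functions $P$ on $(0,\infty)$ for which $P(y)/y$ is nonincreasing. Put $C_t=\sum_{s\le t}G_s^2$.

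**Lemma 3.1.** *Fix $t\geq 1$. For $0\le c\le G_t^2$, let $V^c$ be $V_t$ with $G_t^2$ replaced by $c$, so that $V^0=V_{t-1}$. Then:*

1. *$V^c(0+)=0$, and $V^c$ is differentiable. Its derivative is convex and nonincreasing, with values in $[0,\sqrt{C_{t-1}+c}]$.*
2. *The function $P^c(y)=(V^c)'(y)+H_{1:t}\,y$ belongs to $\mathcal C$. Moreover $P^c\ge\sqrt{C_{t-1}+c}$ and $P^0\le P^c\le\sqrt{(P^0)^2+c}$.*
3. *$V_t(y)-V_{t-1}(y)=\int_0^{G_t^2}\frac{y}{2P^c(y)}\,dc$.*

*Proof.* Write $H=H_{1:t}$, $c_s=G_s^2$ for $s<t$, and $c_t=c$. If all $c_s$ vanish, then $V^c=0$ and parts 1 and 2 are immediate. Otherwise, omitting zero terms, the optimal $\lambda\ge0$ is

$$\sigma(y)=\inf\Big\{\lambda>0:\ \Big(\sum_s c_s(H_{1:s}+\lambda)^{-2}\Big)^{-1/2}\ge\frac1y\Big\}. \tag{6}$$

The left side of the constraint is a multiple of a power mean with exponent $-2$, so it is concave and increasing in $\lambda$. Hence $\sigma(y)=g(1/y)$ for a convex nondecreasing function $g$. In particular $\sigma$ is continuous and nonincreasing. The envelope theorem gives $(V^c)'(y)=y\,g(1/y)$, which is convex as the perspective of $g$.

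Substituting $\mu=y\lambda$ in (6) gives

$$(V^c)'(y)=\inf\Big\{\mu>0:\sum_s\frac{c_s}{(yH_{1:s}+\mu)^2}\le1\Big\}.$$

This is nonincreasing in $y$ and at most $\sqrt{C_{t-1}+c}$. Taking $\lambda=1/y$ in the definition of $V^c$ shows that $V^c(0+)=0$. This proves part 1.

The function $P^c$ is convex, and $P^c(y)/y=\sigma(y)+H$ is nonincreasing. Substituting $p=\mu+yH$ gives

$$P^c(y)=\inf\Big\{p>yH:\sum_s\frac{c_s}{(p-y(H-H_{1:s}))^2}\le1\Big\}.$$

Because $H\ge H_{1:s}$, the feasible set shrinks as $y$ or $c$ grows, and each feasible $p$ has $p^2\ge C_{t-1}+c$. Now let $p$ be feasible for $c=0$, and define $\kappa\ge1$ by $\kappa^2p^2=p^2+c$. Replacing $p$ by $\kappa p$ divides each term with $s<t$ by at least $\kappa^2$. The full sum at $\kappa p$ is then at most $\kappa^{-2}+c/(\kappa p)^2=1$. This proves part 2.

Finally, $c\mapsto V^c(y)$ is an infimum of nondecreasing affine functions on $[0,\infty)$, so it is concave and continuous. At $c>0$ it has supergradient $1/(2(H+\sigma(y)))=y/(2P^c(y))$. Integration gives part 3. $\square$

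The operator $\mathcal T$ is an average. Let $P_{[b]}$ agree with $P$ on $(0,b]$ and follow the tangent at $b$ thereafter. Then $\mathcal TP=\mathbb E\,P_{[b]}$, where $\Pr(b>a)=\theta(a)$. In particular, $\mathcal T$ fixes affine functions, $\mathcal TP=P$ on $(0,4/5]$, and $\mathcal T$ maps $(y-a)_+$ to $\theta(a)(y-a)_+$.

For $y>4/5$, put $k(b)=20\,\theta(b)(y-b)$. Integration by parts gives

$$\mathcal TP(y)=\theta(y)P(y)-\int_{4/5}^yP(b)\big(\theta'(b)+k'(b)\big)\,db-k(4/5)P(4/5). \tag{7}$$

So $\mathcal TP(y)$ is the integral of $P$ against a finite signed measure. This justifies exchanging $\mathcal T$ with the integrals below.

**Lemma 3.2.**

1. *If $P\in\mathcal C$, then $\mathcal TP\in\mathcal C$.*
2. *If $P\in\mathcal C$ is positive, then $w(y)=y/(2P(y))$ is concave and $\mathcal Tw(y)\ge y/(2\mathcal TP(y))$.*
3. *If $P$ is locally Lipschitz and $0\le P\le M$, then $\mathcal TP(y)\le12M$ for $y\le1.35$.*

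*Proof.* A tangent to $P\in\mathcal C$ has the form $\alpha+\beta y$ with $\alpha,\beta\ge0$. Hence each $P_{[b]}$ lies in $\mathcal C$, and so does their average.

Now let $P>0$, and let $\alpha+\beta y$ be its tangent at $b$, taken from the right at a kink. The function $y/(2(\alpha+\beta y))$ is concave, lies above $w$, and touches $w$ at $b$. So $w$ is an infimum of concave functions. When $P$ is differentiable at $b$, this concave function lies below the tangent to $w$ at $b$. Thus $w_{[b]}(y)\ge y/(2P_{[b]}(y))$, and Jensen's inequality gives part 2.

For part 3 we may assume $y>4/5$. Both $\theta$ and $k$ decrease on $[4/5,y]$, and $k(y)=0$. So (7) is at most $M(1+k(4/5))\le12M$. $\square$

We next collect facts about $\varphi$. It has the parametrization

$$r=\varphi_0\int_0^ze^{s^2/2}ds,\qquad\varphi(r)=\varphi_0e^{z^2/2},\qquad\varphi'(r)=z,$$

as differentiation confirms. Taking $z=\gamma$ gives $\varphi(1)=\varphi'(1)=\gamma$. We use the numerical bounds¹

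$$1.306<\gamma<1.307,\qquad0.3094<\varphi_0^2<0.31,\qquad0.556<\varphi_0<0.557. \tag{8}$$

For $a\in[\varphi_0,\gamma]$, let $v_a=\varphi^{-1}(a)\in[0,1]$. For $a\ge\varphi_0$, let

$$J(a,r)=\int_0^r(r-v)\Big(1-\frac a{\varphi(v)}\Big)_+dv.$$

**Lemma 3.3.**

1. *For $a\in[4/5,\gamma]$ and $r\in[0,1]$, we have $20J(a,r)\le\varphi'(v_a)(r-v_a)_+$.*
2. *For $a\ge\varphi_0$, we have $\theta(a)J(a,1)\le\frac12(1+\varphi_0^2-\gamma)+\frac\gamma2(1-a)_+^2$.*

*Proof.* We have $\varphi'/\varphi=ze^{-z^2/2}/\varphi_0\le e^{-1/2}/\varphi_0<1.1$. For $v\ge v_a$ this gives $1-a/\varphi(v)\le\ln(\varphi(v)/a)\le1.1(v-v_a)$. Therefore

$$J(a,r)\le\frac{1.1}6(r-v_a)_+^3. \tag{9}$$

Let $a\in[4/5,\gamma]$. Since $\varphi''\le1/\varphi_0$, we have $v_a^2\ge2\varphi_0(0.8-\varphi_0)>0.52^2$. Also $\varphi'(v_a)^2=2\ln(a/\varphi_0)>0.85^2$. Part 1 follows from $20\cdot\frac{1.1}6\cdot0.48^2<0.85$.

By (8), for part 2 it suffices to prove

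$$\theta(a)J(a,1)\le0.0012+0.64(1-a)_+^2.$$

The function $J(\cdot,1)$ is convex and nonincreasing. By (9), $J(0.8,1)<0.021$. Since $1/\varphi=\varphi''$, we also have $J(\varphi_0,1)=\frac12-\varphi_0(\gamma-\varphi_0)<0.084$. There are three ranges.

- Let $\varphi_0\le a\le0.8$. The line $0.0256+0.256(0.8-a)$ lies above $J(a,1)$ at both endpoints, hence throughout. It is tangent to $0.64(1-a)^2$, and so lies below that function.
- Let $a=0.8+s$ with $0\le s\le0.15$. Then $\sqrt{\theta(a)J(a,1)}\le0.145e^{-10s}\le0.8(0.2-s)$. The last inequality holds at both endpoints, hence throughout by convexity.
- Let $a\ge0.95$. Then $\theta(a)J(a,1)\le0.021e^{-3}<0.0012$. $\square$

The two parts of Lemma 3.3 constrain $\theta$ in opposite directions. The first ensures that the regularizer grows fast enough in each round.

**Lemma 3.4.** *If $W$ is concave with locally Lipschitz derivative, then $\mathcal LW(r)\ge\mathcal TW(\varphi(r))$ for $r\in[0,1]$.*

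*Proof.* Let $Y=\mathcal TW$, and let $\nu=-W''\ge0$ almost everywhere. Differentiation gives

$$Y'(y)=\theta(y)W'(y)-\int_0^yW'(b)\theta'(b)\,db,\qquad Y''=-\theta\nu.$$

Consequently

$$\mathcal T[W'](y)=Y'(y)+\int_0^y(y-a)\,\nu(a)\theta'(a)\,da.$$

Since $\varphi'(0)=0$ and $Y(\varphi_0)=W(\varphi_0)$, Taylor's formula gives

$$Y(\varphi(r))=W(\varphi_0)+\int_0^r(r-v)\left(\frac{Y'(\varphi(v))}{\varphi(v)}+Y''(\varphi(v))\varphi'(v)^2\right)dv.$$

Subtract this from $\mathcal LW(r)$, and substitute $a=\varphi(v)$ in the term containing $Y''$. The result is

$$\mathcal LW(r)-Y(\varphi(r))=\int_{\varphi_0}^\gamma\nu(a)\Big(\theta(a)\varphi'(v_a)(r-v_a)_++\theta'(a)J(a,r)\Big)da.$$

We have $\theta'=0$ below $4/5$ and $\theta'=-20\theta$ above it. By Lemma 3.3(1), the integrand is nonnegative. $\square$

The second part ensures that the regularizer does not become too large.

**Lemma 3.5.** *For $r\in[0,1]$, we have $\mathcal LV_T(r)\le\gamma V_T(1)$.*

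*Proof.* By Lemma 3.1(1), $V_T'$ is bounded, nonnegative, convex and nonincreasing. Hence $V_T'(y)=\beta+\int(a-y)_+\,\pi(da)$, where $\beta\ge0$ and the nonnegative measure $\pi$ is the second derivative of $V_T'$. Since $V_T(0+)=0$, by linearity it suffices to prove the claim for the function $y$ and for the functions

$$U_a(y)=\int_0^y(a-s)_+\,ds,\qquad a>0.$$

The operator $\mathcal L$ maps $y$ to $\varphi(r)\le\gamma$. For $a\le\varphi_0$, it maps $U_a$ to the constant $a^2/2=U_a(1)$.

Let $a>\varphi_0$. Then $\mathcal T[U_a'](y)=a-y+\theta(a)(y-a)_+$, so

$$\mathcal LU_a(r)=a\varphi(r)-\frac{\varphi_0^2+r^2}2+\theta(a)J(a,r).$$

This is nondecreasing in $r$. For $a\le4/5$, the reason is that $\mathcal T[U_a']\ge0$. For $a>4/5$, concavity of $\varphi'$ gives $a\varphi'(r)\ge a\gamma r\ge r$, and $J(a,\cdot)$ is nondecreasing. So we need only consider $r=1$. As $U_a(1)=a-\frac12+\frac12(1-a)_+^2$,

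$$\gamma U_a(1)-\mathcal LU_a(1)=\frac{1+\varphi_0^2-\gamma}2+\frac\gamma2(1-a)_+^2-\theta(a)J(a,1).$$

This is nonnegative by Lemma 3.3(2). $\square$

It remains to control the error terms in (5).

*Proof (of Theorem 1.1(b)).* Fix $t$ and $u,x\in K$. Use the notation of Lemma 3.1, and put

$$Q=\mathcal TP^0\in\mathcal C,\qquad y=\varphi(r),\qquad\bar y=\varphi(\max(r,\bar r)),\qquad q=Q(y).$$

Since $0\le\varphi'\le\gamma$ on $[0,1]$, we have $y\le\bar y\le\min(\gamma,y+\gamma\Delta)$.

Consider $F(v)=F_{t-1}(v)+\frac12H_{1:t}v^2$. It has $F'(0)=0$ and $F''(v)=Q(\varphi(v))/\varphi(v)$, which is nonincreasing. On $[0,\max(r,\bar r)]$ we therefore have $F''\ge Q(\bar y)/\bar y\ge q/\bar y$. The second form of (4) gives

$$\tfrac12H_{1:t}\Delta^2+B_{F_{t-1}}(u,x)=B_F(u,x)\ge\frac{q\Delta^2}{2\bar y}. \tag{10}$$

If $G_t=0$, then $F_t=F_{t-1}$, and (5) holds with $\varepsilon_t=0$. Assume $G_t>0$.

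By Lemmas 3.1(3) and 3.2(2), $W=V_t-V_{t-1}$ is concave. Its derivative is a difference of convex functions, hence locally Lipschitz. Also $0\le P^c-P^0\le G_t$, so Lemma 3.2(3) gives $\mathcal TP^c(y)\le q+12G_t$. Using Lemma 3.4 and then Lemma 3.2(2),

$$F_t(r)-F_{t-1}(r)\ge\mathcal TW(y)\ge\int_0^{G_t^2}\frac{y\,dc}{2\mathcal TP^c(y)}\ge\frac{G_t^2y}{2(q+12G_t)}. \tag{11}$$

By (10) and (11), condition (5) holds if $\varepsilon_t$ is an upper bound on

$$X=G_t\Delta-\frac{q\Delta^2}{2\bar y}-\frac{G_t^2y}{2(q+12G_t)}.$$

Always $X\le2G_t$. If $q>0$ and $X>0$, then $\Delta\le2\gamma G_t/q$, and so $\bar y-y\le2\gamma^2G_t/q$. In that case

$$X\le\frac{G_t^2\bar y}{2q}-\frac{G_t^2y}{2(q+12G_t)}\le(\gamma^2+6\gamma)\frac{G_t^3}{q^2}\le\frac{10G_t^3}{q^2}.$$

In every case, then, $(q^2+G_t^2)X\le12G_t^3$.

Let $p_t=P^{G_t^2}(\varphi_0)$. Since $q\ge Q(\varphi_0)=P^0(\varphi_0)$, Lemma 3.1(2) gives $p_t^2\le q^2+G_t^2$. Thus (5) holds for all $u,x$ with $\varepsilon_t=12G_t^3/p_t^2$.

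To sum these errors, put $Z_t=V_t(\varphi_0)/\varphi_0$. The proof of Lemma 3.1 shows that $P^c$ is nondecreasing in $c$. The three parts of that lemma therefore give

$$Z_t-Z_{t-1}\ge\frac{G_t^2}{2p_t},\qquad p_t\ge\sqrt{C_t}\ge\max(G_t,Z_t).$$

Hence

$$\varepsilon_t\le24(Z_t-Z_{t-1})\min\Big(1,\frac G{Z_t}\Big)\le48G\,\frac{Z_t-Z_{t-1}}{G+Z_t}\le48G\ln\frac{G+Z_t}{G+Z_{t-1}}.$$

Now $Z_0=0$ and $Z_T\le V_T(1)/\varphi_0\le\Lambda_T$. By Lemma 2.1,

$$\mathcal R_T\le\max_{[0,1]}\mathcal LV_T+48G\ln(1+\Lambda_T/G). \tag{12}$$

Lemma 3.5 completes the proof. $\square$

The optimality of both constants follows from earlier lower bounds.

**Proposition 3.1.** *Let $K=[-1,1]$ and $D=1$, and consider deterministic algorithms that are not given the horizon.*

1. *For $c<1$, no algorithm guarantees $\mathcal R_T\le c\Lambda_T$ for all sequences and all $T$.*
2. *For $c<\gamma/2$, no algorithm guarantees $\mathcal R_T\le(c+o(1))\Lambda_T$ on all sequences with bounded $G_t$ and $\Lambda_T\to\infty$.*

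*Both statements remain true with the infimum in (2) in place of $\Lambda_T$.*

*Proof.* For losses $f_t(x)=g_tx$ we have $\Lambda_T=2\sqrt{C_T}$. By [9, Section 5], for $c'<2$, no algorithm lacking both a horizon and a gradient bound guarantees $\mathcal R_T\le c'(\sum_tg_t^2)^{1/2}$ for all such sequences. Taking $G_t=|g_t|$ gives part 1.

For two experts with costs in $[0,1]$, Harvey et al. [11] show that every algorithm has $\sup\limsup_T\mathcal R_T/\sqrt T\ge\gamma/2$, the supremum being over cost sequences (see the remark after their main theorem). This is our game with $|g_t|\le G_t=1/2$, where $\Lambda_T=\sqrt T$. Part 2 follows.

For the last claim, begin with $m$ rounds in which $f_t=0$ and $G_t=0$. In (2), take $\lambda_t=\lambda/m$ on these rounds and zero afterwards. The infimum is then at most $(1+(1+\ln m)/m)\Lambda_T$. Fix $m$ large and apply parts 1 and 2 to the remaining rounds. $\square$

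The sharper constants cost more computation than the single projection used in [5]. The objective in line 5 is a linear function plus a convex function of $\|u\|$. Once some $G_t$ is positive, its minimizer is the projection onto $K$ of a multiple of the linear coefficient, so one scalar must be searched for. Version B also stores the pairs $(G_s,H_{1:s})$ and evaluates one-dimensional integrals. We have assumed that these operations are exact.

When the curvature decays slowly, version B does better than the factor $\gamma$. In the first two cases below it attains the leading constant of the oracle bound itself.

**Corollary 3.1.** *Suppose $G_t\le G$ and $H_t\ge Ht^{-\alpha}$ for all $t$, where $G,H>0$ and $\alpha\ge0$ are unknown to the player. Version B satisfies the following bounds.*

1. *If $\alpha=0$, then $\mathcal R_T\le(1+o(1))\,\frac{G^2}{2H}\ln T$.*
2. *If $0<\alpha<1/2$, then $\mathcal R_T\le(1+o(1))\,\frac{(1-\alpha)G^2}{2\alpha H}\,T^\alpha$.*
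3. *If $\alpha\ge1/2$, then $\mathcal R_T\le\gamma DG\sqrt T+O(\log T)$.*

*Proof.* The third case follows from $\Lambda_T\le2DG\sqrt T$. For the others, convexity of $V_T'$ gives $\mathcal T[V_T']\le V_T'$. Hence

$$\max_{[0,1]}\mathcal LV_T\le\tfrac12\Lambda_T+\tfrac12\sigma(\varphi_0),$$

where $\sigma$ is given by (6) at time $T$. When $\alpha<1/2$, the series $\sum_tG^2/(Ht^{1-\alpha}+\lambda)^2$ converges, and its sum tends to zero as $\lambda\to\infty$. So $\sigma(\varphi_0)$ is bounded independently of $T$. Now insert $\Lambda_T\le\sum_{t\le T}G^2/H_{1:t}$ into (12), and use $\sum_{s\le t}s^{-\alpha}\sim t^{1-\alpha}/(1-\alpha)$. $\square$

## 4 Generalization to other norms

The proofs use the geometry of $\mathbb R^n$ only through (3), (4) and the Bregman divergence of $\ell_t$. We can therefore measure curvature by a Bregman divergence, as in [5, Section 4], provided that it comes from a squared norm.

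Let $\|\cdot\|$ be any norm for which $h(x)=\frac12\|x\|^2$ is differentiable, and write

$$\mathcal D_h(u,x)=h(u)-h(x)-\nabla h(x)^\top(u-x).$$

Suppose that $\mathcal D_h(u,x)\ge\frac12|u-x|^2$ for some norm $|\cdot|$, with dual norm $|\cdot|_*$.

**Theorem 4.1.** *Suppose $\|x\|\le D$ on $K$, $|\nabla_t|_*\le G_t$, and, with $H_t\ge0$,*

$$f_t(u)-f_t(x_t)\ge\ell_t(u):=\nabla_t^\top(u-x_t)+H_t\mathcal D_h(u,x_t)\qquad\text{for all }u\in K.$$

*Then Algorithm 1, run with this norm and these $\ell_t$, satisfies Theorem 1.1(a) in version A and Theorem 1.1(b) in version B.*

*Proof.* By homogeneity we may again take $D=1$. Redefine $\iota=\nabla h(x)^\top u$ and $\Delta=\sqrt{2\mathcal D_h(u,x)}$. The gradient of a half squared norm satisfies $\nabla h(x)^\top x=\|x\|^2$ and $|\nabla h(x)^\top u|\le\|x\|\|u\|$. These give the first two relations in (3). The third follows from $|u-x|\le\Delta$.

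The gradient of $F(\|\cdot\|)$ at $x\ne0$ is $F'(\bar r)\nabla h(x)/\bar r$, and it vanishes at $0$, so (4) holds. The Bregman divergence of $\ell_t$ is $H_t\Delta^2/2$. The proofs of Lemma 2.1 and Theorem 1.1 now apply unchanged. $\square$

For example, for the $\ell_p$ norm with $1<p\le2$, one may take $|\cdot|=\sqrt{p-1}\,\|\cdot\|_p$ by [15]. Then $G_t=\|\nabla_t\|_{p/(p-1)}/\sqrt{p-1}$ is admissible, and $p=2$ gives back Theorem 1.1.

## Footnotes

¹ Expanding in power series, the equation for $\gamma$ becomes $\sum_{k\ge1}\frac{(\gamma^2/2)^k}{(2k-1)\,k!}=1$, whose left side is increasing. At $1.307$ the first five terms sum to more than $1.00007$. At $1.306$ they sum to less than $0.9983$, and the remaining terms sum to less than $0.0002$. The function $s^2e^{-s^2}$ decreases on $[1.306,1.307]$ from $0.30984\ldots$ to $0.30950\ldots$, which gives the bounds on $\varphi_0$.

## References

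[1] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[2] E. Hazan, A. Kalai, S. Kale, and A. Agarwal. Logarithmic regret algorithms for online convex optimization. In *COLT*, 2006.

[3] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

[4] E. Meunier and J. M. Hendrickx. Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646.

[5] P. L. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. In *NIPS*, 2007.

[6] C. B. Do, Q. V. Le, and C.-S. Foo. Proximal regularization for online and batch learning. In *ICML*, 2009.

[7] H. Luo, M. Zhang, and P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. In *COLT*, 2022.

[8] M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948.

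[9] J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.

[10] A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bull. Polish Acad. Sci. Math.*, 53, 2005.

[11] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. In *FOCS*, 2020. arXiv:2002.08994.

[12] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 43, 1976.

[13] Z. Zhang, H. Yang, A. Cutkosky, and I. Ch. Paschalidis. Improving adaptive online learning using refined discretization. arXiv:2309.16044.

[14] H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18, 2017.

[15] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.
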